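# The stability of bagged plurality votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging is known to stabilize the vote shares of an arbitrary base algorithm, but existing guarantees say little about the label that wins the vote. We determine how much the law of that label can change when one of $n$ i.i.d. examples is resampled. With $B$ bags of size $k$ and a fixed number of labels, the worst case over base algorithms and distributions has order

$$R(n,k,B)=\min\left\{1,\ \frac{\sqrt{Bk}}{n},\ \frac1{\sqrt n}\Big(1+\frac{\log B}{\log(2n/k)}\Big),\ \frac{k}{\sqrt n}\right\}.$$

No margin condition is needed. For the usual bootstrap this gives $(1+\log B)/\sqrt n$, where stability of the shares gives $\sqrt{B/n}$. The infinite ensemble is stable for all base algorithms exactly when $k=o(\sqrt n)$. For two labels, we also find the exact order when the random seed is held fixed.

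## 1 Introduction

A classifier is hard to trust if a single training example can overturn its predictions. The standard remedy is Breiman's bagging [3]: train on many resamples of the data and let the resulting classifiers vote. We ask whether the outcome of this vote is stable when nothing is assumed about the base algorithm or the distribution.

The existing theory is mostly about averages. Bühlmann and Yu [4] show how bagging smooths particular hard decisions. Elisseeff, Evgeniou and Pontil [7] bound the stability of the averaged prediction in terms of that of the base algorithm. Soloff, Barber and Willett [13] prove that the average is stable for every bounded base algorithm, and Barber and Samworth [1] extend this to other ensembles and perturbations.

Voting applies a discontinuous map to that average, and near a tie a tiny change of the shares changes the winner. For this reason Soloff, Barber and Willett [14] return a set of near-winners, and Barnhard, Opocher and Singh [2] retain the fractional vote. For the vote itself, stability of the shares yields only $O(\sqrt{Bk}/n)$. For bootstrap bags this is vacuous once $B\ge n$, and for the infinite ensemble it is vacuous at every bag size. We know of no better assumption-free bound in the literature.

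Section 3 shows that votes cannot be stable at every training set, and defines two notions that ask for stability at most training sets. Our main results are Theorems 4.4 and 5.5, which together show that $R(n,k,B)$ is the exact worst-case order.

The upper bound, in Section 4, rests on the recent resolution [11] of the asymptotic Gotsman–Linial conjecture [8], which we recall in Section 2.1. Applied directly, that theorem gives only the term $k/\sqrt n$. We show that a vote of $B$ bags is sensitive only to the part of the shares of degree about $\log B/\log(2n/k)$. Section 5 builds base algorithms that attain the bound, and treats fixed seeds. Sections 6 and 7 contain examples and open questions.

## 2 Preliminaries

A training set $S=(z_1,\dots,z_n)$, with $n\ge2$, consists of independent examples from a distribution $D$ on $X\times\{1,\dots,L\}$, where $L\ge2$. Replacing $z_i$ by $u$ gives $S^{i,u}$. A *base algorithm* $\mathcal A$ maps $k$ examples, and possibly a random seed, to a classifier. All maps are assumed measurable.

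**Note 2.1** The letters $c,C$ denote positive universal constants that may change between occurrences. When only two labels are in use, we write $+1$ for label 1 and $-1$ for label 2.

**Definition 2.2** A *bag* is a sequence of $k$ indices drawn uniformly from $\{1,\dots,n\}$, either with replacement ($1\le k\le n$) or without replacement ($1\le k\le n/2$). We write $T$ for the set of indices that occur, and $q=\Pr(1\in T)$.

Our main theorems hold for both sampling schemes.

**Definition 2.3** The *bagged vote* runs $\mathcal A$ on $B$ independent bags with independent seeds. At an instance $x$ it returns the most frequent prediction $f_S(x)$. The *share* $p_y(S,x)$ is the probability that a single run predicts $y$. For $B=\infty$, $f_S(x)$ is the label of largest share. Ties always go to the smallest label.

**Fact 2.4**

1. $k/(2n)\le q\le\min\{k/n,\,3/4\}$, *and* $\log(2n/k)\le4\log(1/q)$.
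2. $\Pr(A\subseteq T)\le q^{|A|}$ *for every set* $A$.
3. *Given its size, $T$ is uniformly distributed, and* $\Pr(|T|\ge k/4)\ge1/2$.

**Proof:** We have $q=k/n$ or $q=1-(1-1/n)^k$, which gives the first part. For $i\in A$, the conditional probability of $A\setminus\{i\}\subseteq T$ is nonincreasing in the multiplicity of $i$. This event is therefore negatively correlated with $i\in T$, and induction gives the second part. The third follows from symmetry, $|T|\le k$, and $\mathbf E|T|=nq\ge(1-1/e)k>5k/8$. ∎

We also use the standard bound $C(1+ms(1-s))^{-1/2}$ on the largest atom of a binomial law with parameters $m,s$.

### 2.1 Polynomial threshold functions

Let $\sigma$ be uniform on $\{-1,1\}^n$, and obtain $\sigma'$ by flipping a uniformly chosen coordinate. For a function $F$ with Fourier coefficients $\hat F(A)$,

$$\mathbf E\big(F(\sigma)-F(\sigma')\big)^2=\frac4n\sum_A|A|\,\hat F(A)^2.\tag{1}$$

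**Theorem 2.5 ([11])** *If $P$ is a polynomial of degree at most $d$, then*

$$\Pr\big(\mathbf 1\{P(\sigma)\ge0\}\ne\mathbf 1\{P(\sigma')\ge0\}\big)\le 8d/\sqrt n.$$

Since [11] is a recent preprint, we include a proof. Neither the theorem nor the method is ours.

**Proof:** Call the probability $\epsilon$. After adding a small positive constant, we may assume that $P$ has no zero on the cube. Let $V_r$ be the space of functions $\sqrt{|P|}\,g$ with $\deg g\le r$, and let $V_{-1}=\{0\}$. The orthogonal projection $\Pi_r$ onto $V_r\ominus V_{r-1}$ has rank $\binom nr$. Put $M=\sum_r(r-n/2)\Pi_r$. For matrices indexed by the cube, write $\|A\|^2=2^{-n}\sum_{x,y}A_{xy}^2$. Then $\|M\|^2=n/4$. Let $m_j$ be the contribution to $\|M\|^2$ of pairs at Hamming distance $j$.

Multiplication by $x_i$ is a symmetric orthogonal matrix $X_i$ that maps $V_r$ into $V_{r+1}$. So $\Pi_sX_i\Pi_r=0$ for $|r-s|>1$, and $\|MX_i-X_iM\|^2\le1$. The commutator has entries $M_{xy}(y_i-x_i)$. Summing over $i$ gives $\sum_jjm_j\le n/4=\sum_jm_j$. Hence $\sum_{j\ge2}m_j\le m_0$, and

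$$m_1\ge n/4-2m_0.$$

The same block structure shows that $\sqrt{-1}\,(MX_i-X_iM)$ is half the difference of the unitary matrices $e^{\sqrt{-1}\,tM}X_ie^{-\sqrt{-1}\,tM}$ at $t=\pm\pi/2$. Its operator norm is at most 1, so $|M_{xy}|\le1/2$ for $x\ne y$.

Let $H$ be multiplication by $h=\operatorname{sign}(P)\prod_ix_i$. The full parity is orthogonal to polynomials of degree below $n$, so $\Pi_sH\Pi_r=0$ when $r+s<n-d$. The numbers $\|\Pi_sH\Pi_r\|^2$ form a probability law for $(r,s)$ with both marginals $\mathrm{Bin}(n,1/2)$. Under it, $a=r-n/2$ and $b=n/2-s$ have the same distribution, and $b-a\le d$. With $\psi(t)=t|t|$,

$$\begin{aligned}\|MH+HM\|^2=\mathbf E(a-b)^2&\le2\,\mathbf E|\psi(a)-\psi(b)|=4\,\mathbf E(\psi(b)-\psi(a))_+\\&\le4d\,\mathbf E(|a|+|b|)\le4d\sqrt n.\end{aligned}$$

Let $m_*$ be the part of $m_1$ from edges on which $P$ changes sign. On these edges and on the diagonal, $h(x)=h(y)$. The entries of $MH+HM$ are $M_{xy}(h(x)+h(y))$, so $m_0+m_*\le d\sqrt n$. Finally $n/4-2m_0\le m_1\le m_*+(1-\epsilon)n/4$, which gives $\epsilon n\le8d\sqrt n$. ∎

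## 3 Notions of stability

### 3.1 Stability at every training set

The bounds of [13] for the shares hold at every $S$. No such guarantee holds for the winner.

**Example 3.1** Let $k=1$ and $B=\infty$, and let $\mathcal A$ predict the label of its one example. The vote is the majority label of $S$. If $S$ has one more positive example than negative, replacing any positive example by a negative one reverses every prediction.

Under i.i.d. sampling such training sets have probability $O(n^{-1/2})$. The question is whether a more elaborate base algorithm can make fragile training sets typical.

### 3.2 Label stability

**Definition 3.2** Let $\nu_{S,x}$ be the law of $f_S(x)$ over the bags and seeds. The *label instability* of the vote is

$$\beta=\mathbf E\,d_{\mathrm{TV}}(\nu_{S,x},\nu_{S^{i,u},x}),$$

where $S$, $u$ and the test instance $x$ are drawn independently from $D$.

By symmetry $\beta$ does not depend on $i$. For $B=\infty$ it is simply $\Pr(f_S(x)\ne f_{S^{i,u}}(x))$. This is the hypothesis stability of Devroye and Wagner [6], in the replace-one form used by Kutin and Niyogi [10].

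We replace an example, rather than delete it, because a bag can reveal the sample size.

**Example 3.3** Draw $k=2$ indices with replacement from $n\ge3$ distinct examples. Let $\mathcal A$ vote $+1$ if its two examples coincide. Otherwise it casts a random vote of mean $-\theta$, where $1/(n-1)<\theta<1/(n-2)$. The infinite ensemble returns $-1$ on every such training set, and $+1$ after any deletion.

Remark 4.7 treats deletion when the sample size is random.

### 3.3 Seeded stability

One may also compare two runs that share their randomness, as in [7].

**Definition 3.4** For finite $B$, the *seeded instability* is $\beta_{\mathrm{seed}}=\Pr(f_S(x)\ne f_{S^{i,u}}(x))$, where both runs use the same index sequences and the same seeds for $\mathcal A$.

The coupling inequality gives $\beta\le\beta_{\mathrm{seed}}$.

## 4 Voting and stability

This section proves the upper bound, Theorem 4.4, from three statements.

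1. Lemma 4.1: the Fourier spectrum of a bagged function decays geometrically.
2. Lemma 4.2: composing such a function with a steep monotone map costs only the logarithm of the steepness.
3. Lemma 4.3: the law of a plurality vote is controlled by monotone functions of sums and differences of two shares.

Call $U:\{-1,1\}^n\to\mathbb R$ *bagged* if $U=\mathbf E_Tg_T$, where $|g_T|\le1$ and $g_T$ depends only on the coordinates in $T$. It is familiar that bagging removes or damps high-order terms [5]. We need the following form of this fact, whose last assertion is the analogue of the bound in [13].

**Lemma 4.1** *A bagged function has degree at most $k$ and satisfies $\sum_Aq^{-|A|}\hat U(A)^2\le1$. In particular, $\mathbf E(U(\sigma)-U(\sigma'))^2\le7q/n$.*

**Proof:** We have $\hat g_T(A)=0$ unless $A\subseteq T$, which gives the degree bound. By Cauchy–Schwarz and Fact 2.4, $\hat U(A)^2\le q^{|A|}\,\mathbf E_T\hat g_T(A)^2$. Now sum over $A$ and use Parseval's identity. The last assertion follows from (1), because $jq^j\le7q/4$ for all integers $j\ge0$ when $q\le3/4$. ∎

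**Lemma 4.2** *Let $U$ be bagged and let $\Lambda\ge1$. Let $\Phi$ be defined on a closed interval containing the range of $U$, with total increase at most 1. Suppose that $0\le\Phi'\le\Lambda$ and that $\Phi'$ is $\Lambda^2$-Lipschitz. Then*

$$\mathbf E\big|\Phi(U(\sigma))-\Phi(U(\sigma'))\big|\le\frac C{\sqrt n}\min\Big\{k,\ 1+\frac{\log\Lambda}{\log(1/q)}\Big\}.$$

**Proof:** Extend $\Phi'$ to the real line by letting it fall to zero with slope $\Lambda^2$ on each side. The total increase of $\Phi$ is then at most 2. Write $\Delta F=F(\sigma)-F(\sigma')$. Split $U=P+Q$, where $P$ is the part of degree at most $d$. Theorem 2.5, applied to each $P-t$, gives

$$\mathbf E|\Delta\Phi(P)|=\int\Phi'(t)\Pr\big(\Delta\mathbf 1\{P\ge t\}\ne0\big)\,dt\le\frac{16d}{\sqrt n}.$$

For $d=k$ we have $Q=0$, which proves the first bound.

For general $d$, Lemma 4.1 gives $\mathbf EQ^2\le q^d$. Together with (1) and $jq^{j/2}\le3$, it also gives $\mathbf E(\Delta Q)^2\le12q^{d/2}/n$.

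Write $\Delta\Phi(U)=a\,\Delta U$ and $\Delta\Phi(P)=b\,\Delta P$, where $a$ and $b$ are the averages of $\Phi'$ over the corresponding segments. Then $0\le b\le\Lambda$ and $|a-b|\le\Lambda^2(|Q(\sigma)|+|Q(\sigma')|)/2$. Since

$$\Delta\Phi(U)-\Delta\Phi(P)=(a-b)\,\Delta U+b\,\Delta Q,$$

Cauchy–Schwarz yields

$$\mathbf E|\Delta\Phi(U)|\le\frac{16d+\sqrt7\,\Lambda^2q^{d/2}+\sqrt{12}\,\Lambda q^{d/4}}{\sqrt n}.$$

Take $d=1+\lfloor8\log\Lambda/\log(1/q)\rfloor$. ∎

For a probability vector $p$, let $\Psi(p)$ be the law of the winner among $B<\infty$ independent votes with law $p$. Put $\lambda=\sqrt{B/L}$ and

$$\Phi_-(t)=\arctan(\lambda t),\qquad\Phi_+(s)=\int_0^s\big(B^{-1}+t(1-t)\big)^{-1/2}\,dt\quad(0\le s\le1).$$

Each function has total increase at most $\pi$, with $0\le\Phi_\pm'\le\sqrt B$ and $|\Phi_\pm''|\le B^2$.

**Lemma 4.3** *For probability vectors $p$ and $\tilde p$,*

$$d_{\mathrm{TV}}(\Psi(p),\Psi(\tilde p))\le CL\sum_{y<j}\sum_{\pm}\big|\Phi_\pm(p_y\pm p_j)-\Phi_\pm(\tilde p_y\pm\tilde p_j)\big|.$$

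**Proof:** Let $N$ be the vector of counts of $B-1$ votes, let $w(N)$ be its winner, and let $e_j$ be the $j$th unit vector. An extra vote for $j$ either leaves the winner unchanged or elects $j$. For $y\ne j$, put $a_{yj}=\Pr(w(N)=y,\ w(N+e_j)=j)$. In a direction $v$ with $\sum_jv_j=0$,

$$\partial_v\Psi=B\sum_jv_j\,\mathbf E\big(e_{w(N+e_j)}-e_{w(N)}\big)=B\sum_{y<j}(v_ja_{yj}-v_ya_{jy})(e_j-e_y).$$

Fix $y<j$, and put $\delta=p_y-p_j$ and $s=p_y+p_j$. We will show that

$$B(a_{yj}+a_{jy})\le CL\,\Phi_-'(\delta),\qquad B|a_{yj}-a_{jy}|\le CL\,\Phi_+'(s).\tag{2}$$

This suffices, because

$$2(v_ja_{yj}-v_ya_{jy})=(v_j-v_y)(a_{yj}+a_{jy})+(v_j+v_y)(a_{yj}-a_{jy}),$$

and we can integrate along the segment from $p$ to $\tilde p$, on which $\delta$ and $s$ are affine.

The event defining $a_{yj}$ is that $N_y=N_j$ and $y$ wins. The event defining $a_{jy}$ is that $N_j=N_y+1$ and $j$ wins. Condition on $N_y+N_j=m$, which has probability $b(m)$ under $\mathrm{Bin}(B-1,s)$. The division of these $m$ votes between $y$ and $j$ is then independent of the other counts.

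Let $g(m)$ be the probability that all other labels lose to $y$ holding $m/2$ votes (for even $m$), or to $j$ holding $(m+1)/2$ votes (for odd $m$). Here the other labels share $B-1-m$ independent votes, in proportion to their shares. If $s=1$, set $g(m)=0$ for $m<B-1$.

As $m$ increases, the contender gains either a vote or priority in ties, and the other labels lose a vote. So $g$ is nondecreasing. A winner needs at least $(B-1)/L$ votes, so $g(m)=0$ unless $m+1\ge\max\{1,2(B-1)/L\}\ge\lambda^2$. We restrict to $m+1\ge\lambda^2$ from now on.

Put $\rho=\delta/s$, with $\rho=0$ if $s=0$, and

$$t(m)=2^{-m}\binom m{\lfloor m/2\rfloor}(1-\rho^2)^{\lfloor m/2\rfloor}.$$

This sequence is nonincreasing, and

$$t(m)\le\frac{3}{\sqrt{m+1}\,(1+(m+1)\rho^2)}\le\tau:=\frac3{\lambda(1+\lambda^2\rho^2)}.$$

Let $\alpha_0$ and $\alpha_1$ be the sums of $b(m)t(m)g(m)$ over even and odd $m$. The binomial formula gives $a_{yj}=\alpha_0$ and $a_{jy}=(1-\rho)\alpha_1$. Hence $a_{yj}+a_{jy}\le2\tau$. Since $|\rho|\ge|\delta|$, we have $B\tau\le3L\Phi_-'(\delta)$, which proves the first half of (2).

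The sequence $b$ is unimodal, so its alternating sum over any interval is at most $2\max b$ in absolute value. The sequence $tg$ is bounded by $\tau$ and has total variation at most $2\tau$. Summation by parts gives $|\alpha_0-\alpha_1|\le6\tau\max b$. Therefore

$$B|a_{yj}-a_{jy}|\le6B\tau\max b+B|\rho|\tau\le\frac{CL\sqrt B}{\sqrt{1+Bs(1-s)}}+\frac{3L}2\le CL\,\Phi_+'(s),$$

where the last step uses $\Phi_+'\ge2/\sqrt5$. ∎

**Theorem 4.4** *For every base algorithm, every distribution, and every $B\in\{1,2,\dots,\infty\}$,*

$$\beta\le CL^3R(n,k,B).$$

**Proof:** Draw two independent training sets and the test instance $x$. Let $\sigma_i$ decide which set supplies the $i$th example of $S_\sigma$. Then $(S_\sigma,S_{\sigma'})$ has the law of $(S,S^{I,u})$ for a uniform index $I$.

Condition on the two training sets and on $x$. Each function $U(\sigma)=p_y(S_\sigma,x)\pm p_j(S_\sigma,x)$ is bagged: take for $g_T$ the same combination of prediction probabilities, conditioned on $T$.

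If $B=\infty$, the winner is determined by the indicators $\mathbf 1\{p_y-p_j\ge0\}$ for $y<j$. Lemma 4.1 and Theorem 2.5 give $\beta\le4L^2k/\sqrt n$.

If $B<\infty$, we bound each of the fewer than $L^2$ terms in Lemma 4.3 in two ways. Since $\Phi_\pm'\le\sqrt B$, Lemma 4.1 bounds its expectation by $\sqrt{7Bk}/n$. Lemma 4.2, applied to $\Phi_\pm/\pi$ with $\Lambda=B$, gives the last two entries of $R$, by Fact 2.4. The bound $\beta\le1$ is trivial. ∎

### 4.1 Other stability theorems

**Theorem 4.5** *If $r$ examples are resampled instead of one, the expected total variation distance is at most $CL^3\sqrt r\,R(n,k,B)$.*

**Proof:** Let $\sigma'$ now differ from $\sigma$ on a uniform $r$-set. Then (1) holds as an upper bound with $4r/n$ in place of $4/n$. For Theorem 2.5 we use the grouping argument of Peres [12]. Choose $\lfloor n/r\rfloor$ disjoint random $r$-sets, and multiply the coordinates of $\sigma$ in each by a new sign. A polynomial of degree $d$ has degree at most $d$ in the new signs, so Theorem 2.5 gives the bound $8d\sqrt{2r/n}$. The rest of the proof is unchanged. ∎

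**Corollary 4.6** *For $0<\varepsilon\le1$, let $\Gamma_S(x)$ be the set of labels whose share exceeds $\max_yp_y(S,x)-\varepsilon$. Then*

$$\Pr\big(\Gamma_S(x)\cap\Gamma_{S^{i,u}}(x)=\emptyset\big)\le CL^2\,\frac{1+\log(1/\varepsilon)}{\sqrt n}.$$

**Proof:** If the sets are disjoint, some difference $p_y-p_j$ moves from at least $\varepsilon$ to at most $-\varepsilon$. Use the cube from Theorem 4.4, and apply Lemma 4.2 to $\pi^{-1}\arctan(t/\varepsilon)$ with $\Lambda=1/\varepsilon$. ∎

The corresponding bound in [14] has order $q/(n\varepsilon^2)$. It concerns deletion, holds at every training set, and does not grow with $L$. For bootstrap bags it needs $\varepsilon\gg n^{-1/2}$, whereas Corollary 4.6 allows $\varepsilon=e^{-o(\sqrt n)}$ for fixed $L$.

**Remark 4.7** Suppose that each example enters a bag independently with probability $q\le3/4$, and that the sample size is $1+\mathrm{Bin}(n-1,1/2)$. Let $\sigma_i$ record whether the $i$th of $n$ independent examples is present. The shares are again bagged functions, and a random edge of the cube corresponds to deleting a random example. So the bound $CL^3(1+\log B/\log(1/q))/\sqrt n$ holds for deletion in this model.

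## 5 Lower bounds and necessary conditions

Our constructions use two labels, and their predictions do not depend on $x$. Each instance carries an independent *tag*, uniform on $[0,1)$, which lets $\mathcal A$ discard repeated examples. We write $U(S)=p_1-p_2$ and $F(S)=\Pr(f_S=+1\mid S)$. Thus $\beta=\mathbf E|F(S)-F(S^{I,u})|$ for a uniform index $I$.

Small ensembles are handled by a simple example.

**Lemma 5.1** *Some $\mathcal A$ and $D$ have $\beta\ge c\min\{\sqrt{Bk}/n,\ 1/\sqrt n\}$.*

**Proof:** Let the labels $y_i$ be uniform signs. Let $\mathcal A$ return the majority label of its distinct examples, with a fair coin for ties. Then $U$ is an odd nondecreasing function of $Y=n^{-1/2}\sum_iy_i$. Since $\mathbf EU=0$, Lemma 4.1 on the cube of labels gives $\mathbf EU^2\le q$. By Fact 2.4,

$$\mathbf E|UY|=\mathbf E(UY)=n^{-1/2}\,\mathbf E\Big|\sum_{i\in T}y_i\Big|\ge c\sqrt q.$$

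Write $F=\phi(U)$. For $0<t\le1$ we have $\phi(t)-\phi(-t)\ge c\min\{1,\sqrt B\,t\}$. For $B=2m+1$, this follows from $\phi'(t)=\frac B2\binom{2m}m4^{-m}(1-t^2)^m$. For even $B$ the difference is the same as for $B-1$, and for $B=\infty$ it is 1.

Now use $\min\{1,t\}\ge t-t^{3/2}$, Hölder's inequality, and $\mathbf EY^4\le3$. For any finite $\kappa$ with $0<\kappa\le\sqrt B$,

$$\mathbf E(FY)\ge c\,\mathbf E\big(\min\{1,\kappa|U|\}\,|Y|\big)\ge c\kappa\sqrt q-C(\kappa\sqrt q)^{3/2}.$$

Choose $\kappa\sqrt q$ to be the smaller of $\sqrt{Bq}$ and a small constant. Then $\mathbf E(FY)\ge c\min\{\sqrt{Bq},1\}$. On the other hand,

$$\mathbf E(FY)=\sqrt n\,\mathbf E\big((F(S)-F(S^{1,u}))\,y_1\big)\le\sqrt n\,\beta.\qquad∎$$

A large ensemble can be made to compute the parity of $d$ majorities. Let $1\le d\le\sqrt n/20$, and let the $i$th instance also carry independent uniform signs $\omega_{i1},\dots,\omega_{id}$. Put

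$$s_a=\theta+\sum_{i=1}^n\omega_{ia},\qquad P=\prod_{a=1}^d\frac{s_a}{\sqrt n},$$

where $\theta\in\{0,1\}$ makes each $s_a$ odd. By Stirling's formula there is a universal $c_0>0$ such that

$$\Pr(s_a=j)\ge\frac{c_0}{\sqrt n}\ \text{ for odd }|j|\le\sqrt n,\qquad\Pr(|s_a|\le t)\le\frac{2t}{\sqrt n}\ \text{ for all }t>0.\tag{3}$$

We first show that even a rough approximation to $\mathbf 1\{P>0\}$ is unstable. Call $S$ *bad* if $|F(S)-\mathbf 1\{P(S)>0\}|>1/4$, and set $c_1=c_0/320$.

**Lemma 5.2** *If $\Pr(S\text{ is bad})\le c_1/d$, then $\beta\ge cd/\sqrt n$.*

**Proof:** Let $W=\lfloor\sqrt n/(20d)\rfloor\ge\sqrt n/(40d)$. Let $O_a$ be the set of $S$ with $|s_a|\le W$ and $|s_b|>W$ for all $b\ne a$. These $d$ sets are disjoint.

Fix $a$. There are at least $W/2$ odd integers in $[1,W]$. By (3), one of them, $w$, satisfies

$$\Pr(\text{bad}\mid s_a=-w)+\Pr(\text{bad}\mid s_a=w)\le\frac2W\cdot\frac{\sqrt n}{c_0}\cdot\frac{c_1}d\le\frac14.$$

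We construct a random path $S_0,\dots,S_w$. Draw $S_0$ conditionally on $s_a=-w$. At each step choose uniformly an example whose $a$th sign is $-1$, and replace it by a fresh example conditioned to have $a$th sign $+1$.

With $j=-w+2t$, the set $S_t$ has the law of $S$ given $s_a=j$. The pair $(S_t,S_{t+1})$ has the law of $(S,S^{I,u})$ given the event

$$E_j=\{s_a(S)=j,\ s_a(S^{I,u})=j+2\}.$$

These events are disjoint, and each has probability at least $c_0/(8\sqrt n)$.

By (3), with probability at least $0.7$ we have $|s_b(S_0)|>3W$ for all $b\ne a$. Each $s_b$ moves by at most $2W$ along the path. So on this event the path stays in $O_a$, and $P$ has opposite signs at its ends. With probability at least $0.4$, it is also true that neither end is bad, and then $|F(S_0)-F(S_w)|\ge1/2$. By the triangle inequality,

$$\frac15\le\sum_{t<w}\mathbf E\big(|F(S_t)-F(S_{t+1})|\,\mathbf 1_{O_a}(S_t)\big)\le\frac{8\sqrt n}{c_0}\,\mathbf E\big(|F(S)-F(S^{I,u})|\,\mathbf 1_{O_a}(S)\big).$$

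Sum over $a$. ∎

**Lemma 5.3** *There is a universal $C_1$ with the following property. If $1\le d\le\min\{k/4,\sqrt n/20\}$ and $B\ge(2n/k)^{C_1d}$, then some $\mathcal A$ and $D$ have $\beta\ge cd/\sqrt n$.*

**Proof:** Expand $P=\sum_\alpha\hat P(\alpha)\omega^\alpha$ in monomials of the $nd$ signs. Each monomial that occurs involves a set $A_\alpha$ of at most $d$ examples. Following Horvitz and Thompson [9], weight it by its inverse inclusion probability:

$$G_T=\sum_{\alpha:\,A_\alpha\subseteq T}\frac{\hat P(\alpha)\,\omega^\alpha}{\Pr(A_\alpha\subseteq T)}.$$

Then $\mathbf E_TG_T=P$. Since $P$ is symmetric in the examples, $G_T$ can be computed from the distinct examples in the bag.

For $j\ge d$ we have $\binom jd/\binom nd\ge(j/en)^d$. By Fact 2.4, every denominator above is therefore at least $\frac12(k/4en)^d$. Also $\mathbf EP^2=(1+\theta/n)^d\le e$. Orthonormality of the monomials gives

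$$\mathbf E_{S,T}\,G_T^2=\sum_\alpha\frac{\hat P(\alpha)^2}{\Pr(A_\alpha\subseteq T)}\le K:=(60n/k)^d.$$

Set $\eta=c_1/(3d)$, $\gamma=\eta^29^{-d}$ and $\Lambda=2K/(\gamma\eta)$. Let $\mathcal A$ cast a random vote whose mean is $G_T/\Lambda$, clipped to $[-1,1]$. Then

$$\mathbf E|\Lambda U-P|\le\mathbf E\big(|G_T|\,\mathbf 1\{|G_T|>\Lambda\}\big)\le K/\Lambda=\gamma\eta/2.\tag{4}$$

So $|\Lambda U-P|\le\gamma/2$ except with probability $\eta$. By (3), $\mathbf E(|s_a|/\sqrt n)^{-1/2}\le3$. The $s_a$ are independent, so $\Pr(|P|\le\gamma)\le3^d\sqrt\gamma=\eta$.

Outside these two events, $U$ has the sign of $P$ and $|U|\ge\gamma/(2\Lambda)$. If $B\ge16\Lambda^2/\gamma^2$, Chebyshev's inequality for the $B$ votes shows that $S$ is not bad. For $B=\infty$ this is immediate. Finally, $16\Lambda^2/\gamma^2\le(2n/k)^{C_1d}$ for a universal $C_1$, because $2n/k\ge2$. Apply Lemma 5.2. ∎

**Remark 5.4** If $d\le ck$, this base algorithm can be made deterministic and symmetric. Use the sum of the distinct tags, modulo 1, as its seed. Distinct sets $T$ give pairwise independent seeds. Every set $A$ has $\Pr(T=A)\le q^{k/4}$: use Fact 2.4 if $|A|\ge k/4$, and $\Pr(T\subseteq A)\le(|A|/n)^k$ otherwise. So $U$ changes by at most $q^{k/8}$ in $L_2$. For small enough $c$ this at most doubles the bound in (4), and $S$ is bad with probability at most $3\eta=c_1/d$.

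**Theorem 5.5** *For all $n,k,B$ and $L$,*

$$cR(n,k,B)\le\sup_{\mathcal A,D}\beta\le CL^3R(n,k,B),$$

*where the supremum also ranges over instance spaces.*

**Proof:** The upper bound is Theorem 4.4. Let

$$d_*=\min\Big\{\frac k4,\ \frac{\sqrt n}{20},\ \frac{\log B}{C_1\log(2n/k)}\Big\},$$

so that $R\le C(1+d_*)/\sqrt n$. If $d_*\ge1$, use Lemma 5.3 with $d=\lfloor d_*\rfloor$. Otherwise $R\le C\min\{\sqrt{Bk}/n,1/\sqrt n\}$, and Lemma 5.1 applies. ∎

### 5.1 The price of a fixed seed

**Theorem 5.6** *For two labels and finite $B$, the supremum of $\beta_{\mathrm{seed}}$ over $\mathcal A$ and $D$ is, up to universal constants,*

$$R(n,k,B)+\min\big\{k\sqrt B/n,\ \sqrt{k/n}\big\}.$$

**Proof:** A binomial variable $J$ of mean $\mu$ satisfies

$$\mu/\sqrt{1+\mu}\le\mathbf E\sqrt J\le\min\{\mu,\sqrt\mu\}.\tag{5}$$

The left inequality is Hölder's, together with $\mathbf EJ^2\le\mu+\mu^2$.

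For the upper bound, condition on $S,u,x$. The two votes $(V,\tilde V)$ of a bag, before and after the replacement, are i.i.d. across bags. They differ with probability at most $q$. Let $a=\Pr(V>\tilde V)$ and $b=\Pr(V<\tilde V)$, and assume without loss of generality that $a\ge b$. Obtain $V^*$ from $V$ by changing it to $-1$ with probability $(a-b)/a$ on the event $V>\tilde V$.

Then $V^*\le V$, and $V^*$ has the law of $\tilde V$. Since majority is monotone, the elections held with $V$ and with $V^*$ disagree with probability exactly $d_{\mathrm{TV}}(\nu_{S,x},\nu_{S^{i,u},x})$. Theorem 4.4 bounds the expectation of this quantity.

The pair $(V^*,\tilde V)$ is exchangeable. Condition on the set of bags where its entries differ, and let $J$ be the size of this set. The two vote totals are $W+Y$ and $W-Y$. Here $Y$ is a sum of $J$ uniform signs, and $W$ is an independent sum of $B-J$ i.i.d. signs. The outcomes differ exactly when $-|Y|\le W<|Y|$.

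A sum of $m\ge1$ i.i.d. signs lies in $[-t,t]$ with probability at most $Ct/\sqrt m$ for $t\ge1$. If the mean of a sign is in $[-1/2,1/2]$, this follows from the bound on binomial atoms. Otherwise it follows from Chebyshev's inequality for $t\le m/4$, and it is trivial for larger $t$. So when $J\le B/2$ the outcomes differ with conditional probability at most $C\sqrt{J/B}$. When $J>B/2$ the same bound is trivial. Since $\mathbf EJ\le Bq$, (5) completes the upper bound.

For the lower bound, $\beta_{\mathrm{seed}}\ge\beta$ and Theorem 5.5 account for the term $R$. For the other term, let the labels be uniform signs, and let $\mathcal A$ vote $\xi\prod_{j\in T}y_j$, where its seed $\xi$ is a uniform sign. With probability $1/2$ the replacement changes $y_i$. On that event the totals again have the form $W\pm Y$, with $J\sim\mathrm{Bin}(B,q)$ and all signs uniform.

Given $J\ge1$, we have $|Y|\ge\sqrt J/2$ with probability at least $c$, by the Paley–Zygmund inequality. For an integer $t\ge1$, the interval $[-t,t)$ contains $t$ most likely values of $W$, so it has probability at least $c\min\{1,t/\sqrt B\}$. Thus $\beta_{\mathrm{seed}}\ge c\,\mathbf E\sqrt{J/B}$, and (5) finishes the proof. ∎

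## 6 Examples of stable and unstable ensembles

The number of labels is fixed throughout this section.

**Example 6.1** *Bootstrap bags*: Take $k=n$, as in Breiman's bagging and in random forests that vote. The worst-case label instability has order $\min\{1,(1+\log B)/\sqrt n\}$. It tends to zero if and only if $\log B=o(\sqrt n)$.

**Example 6.2** *The infinite ensemble*: For $B=\infty$ the vote is a deterministic symmetric classifier. Its worst-case instability has order $\min\{1,k/\sqrt n\}$. It is therefore stable for every base algorithm and distribution if and only if $k=o(\sqrt n)$. By Remark 5.4, the threshold is the same for deterministic symmetric base algorithms. The shares, by contrast, remain stable even for bootstrap bags of size $n$.

**Example 6.3** *A fixed seed*: For two labels and $B\le e^{\sqrt k}$, Theorem 5.6 gives $\beta_{\mathrm{seed}}=O(\sqrt{k/n})$. If $k$ is proportional to $n$, the worst-case seeded instability is bounded away from zero for every finite $B$.

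## 7 Open questions

The first question concerns many labels. Our bounds match for each fixed $L$, but we have not optimized the factor $L^3$. What is the exact order when $L$ grows with $n$? Does Theorem 5.6 extend to plurality votes?

The second concerns particular algorithms. The base algorithm of Lemma 5.3 is designed to be unstable. Can an infinite forest of ordinary decision trees, grown on bootstrap bags, have instability bounded away from zero?

The third concerns deletion. Example 3.3 relies on repeated examples, and Remark 4.7 relies on a random sample size. What is the worst-case effect of deleting one example when $n$ is fixed and bags are drawn without replacement?
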